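# A Short Proof of Convergence for Naive Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In naive Bayesian learning, agents repeatedly pool their neighbors' beliefs as though these came from independent signals. Anunrojwong and Sothanaphan proved that, on a continuous state space, beliefs concentrate near the maximizers of a likelihood weighted by eigenvector centrality. We give a short proof of their theorem. After a suitable rewriting of the updated beliefs, it takes one application of Fatou's lemma and one finite subcover. The proof also removes three hypotheses: piecewise continuity, nonconstancy of the weighted likelihood near its supremum, and a positive lower bound on the normalized beliefs. The same rewriting gives their discrete convergence theorems and their Master Theorem.

## 1 Introduction

This paper simplifies the proof of the convergence theorem for the naive Bayesian learning model of Anunrojwong and Sothanaphan [1]. Each agent in a network holds a probability density for an unknown state. In every round she combines her neighbors' densities by Bayes' rule, ignoring the fact that she has heard much of their information before. The theorem says that beliefs eventually gather near the maximizers of the *weighted likelihood function*

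$$L=\prod_{j=1}^N g_j^{v_j}.$$

Here $g_j$ is agent $j$'s initial belief divided by the common prior, and $v_j$ is her eigenvector centrality.

On a finite state space it is enough to compare states two at a time. On an infinite space it is not: a set of inferior states can retain mass even though each of them is eventually rejected [1, Example 6.6]. The work lies in controlling all inferior states at once.

### 1.1 Contributions

Our main result is Theorem 6.2, which has the full conclusion of the main theorem of [1], Theorem 6.9 there, under fewer hypotheses. It allows an improper prior, an unbounded $L$, several maximizers, and maximizers outside the state space. The following special case is Theorem 1.1 of [1].

**Theorem 1.1.** *Let the state space be $\mathbb R^k$, and let every $g_j$ be bounded and continuous. If $L$ has a unique maximizer $\theta_{\max}$, and its supremum outside some bounded set is less than $L(\theta_{\max})$, then every agent's belief converges weakly to the point mass at $\theta_{\max}$.*

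The proof rests on writing agent $i$'s belief in round $t$ as

$$f_i^{(t)}\ \propto\ f_i^{(0)}\Big(L\prod_j g_j^{\varepsilon_{t,j}}\Big)^{s_t},\qquad s_t\to\infty,\quad 0\le\varepsilon_{t,j}\to0.$$

Two choices are built into this formula. The errors $\varepsilon_{t,j}$ are nonnegative, so upper bounds on $L$ and the $g_j$ bound the bracket uniformly, however close to zero the $g_j$ come. The factor in front is the agent's initial belief rather than the prior, so a uniform bound can be integrated. Concentration then follows in a few lines (Theorem 5.1).

For comparison, the proof in [1] measures the mass of a set against the density at an auxiliary point. It needs two limit lemmas with two-sided estimates (Lemmas 5.6 and 5.8), two comparisons of a set with a point (Propositions 5.7 and 5.9), a Master Theorem joining them (Theorem 5.10), and a case analysis to choose the point (Proposition 6.1). It then locates the maximizers by refining the continuity pieces of the beliefs and extending $L$ to their boundaries (Lemma 6.8 and the proof of Theorem 6.9). Our proof needs no auxiliary point, two-sided estimate, or continuity pieces. The three hypotheses that served these steps disappear with them.

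Sections 2 and 3 recall the model and the Perron–Frobenius theorem. Section 4 derives the formula above, Section 5 proves concentration, and Section 6 deduces convergence. Section 7 applies the theorem to an example excluded by the original hypotheses. The whole proof of the main theorem consists of Proposition 4.1, Lemma 4.2, Theorem 5.1, and Theorem 6.2. No result of [1] is assumed.

### 1.2 Related Literature

Rahimian and Jadbabaie [7] studied this update rule on finite state spaces and proved concentration there. The extension to infinite spaces is due to [1], and we know of no other proof of it. Proposition 4.1 is the path-counting formula of [1, Proposition 4.5], which we reprove. Dividing by the smallest exponent to make errors nonnegative also occurs in [1], as a step inside the proof of Lemma 5.6. We apply that device at the outset, to the path counts themselves.

Concentration of high powers of a fixed function is Laplace's method. See Hwang [3], and Bras [2, Proposition 1] for measurable functions. Setting aside one integrable factor is a standard part of that method. Bounding the numerator of a posterior uniformly, and its denominator by Fatou's lemma, is the usual proof of Schwartz's consistency theorem [8]. Miller [6, Theorem 2] gives a deterministic version of that theorem, and Mildner [5] treats generalized posteriors whose optimum need not be attained.

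The proof of Theorem 5.1 follows this classical pattern and invokes none of these results. Our contribution is the reduction that makes the pattern apply directly to the network model, together with the observation that the passage to neighborhoods needs no continuity.

## 2 Model

We use the model of [1].

### 2.1 Social Network

There are $N\ge2$ agents on a strongly connected directed graph with a self-loop at each node. The adjacency matrix $A$ has $A_{ji}=1$ if there is an edge from $j$ to $i$, and $A_{ji}=0$ otherwise. Agent $i$ listens to the agents in $N(i)=\{j:A_{ji}=1\}$. In terms of the standard basis of $\mathbb R^N$,

$$Ae_i=\sum_{j\in N(i)}e_j.$$

### 2.2 Beliefs

The state space $\Theta$ is a measure space, with counting measure in the discrete case and Lebesgue measure when $\Theta\subseteq\mathbb R^k$. The common prior is a measurable function $f_*:\Theta\to(0,\infty)$, not necessarily integrable. Agent $i$ starts with a probability density $f_i^{(0)}:\Theta\to[0,\infty)$. Her *normalized belief* is $g_i=f_i^{(0)}/f_*$.

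For $x\in[0,\infty)^N$ we write $g^x=\prod_j g_j^{x_j}$, with $0^0=1$. The symbol $\propto$ means equality up to a positive finite factor independent of the state.

### 2.3 Belief Dynamics

Agent $i$'s belief in round $t+1$ is the probability density

$$f_i^{(t+1)}\ \propto\ f_*\prod_{j\in N(i)}\frac{f_j^{(t)}}{f_*}.\tag{1}$$

The initial condition is *feasible* if the right side has a finite nonzero integral for every agent in every round.

## 3 Mathematical Preliminaries

Besides basic integration theory and compactness, we use one textbook result, on which [1] also relies. See Meyer [4, Chapter 8].

**Theorem 3.1 (Perron–Frobenius).** *Let $A$ be a nonnegative square matrix with spectral radius $r$, and suppose that some power of $A$ has positive entries. Then there are vectors $v,w$ with positive entries such that $Av=rv$, $\sum_jv_j=1$, and $A^t/r^t\to vw^\top$.*

This applies to our matrix, because self-loops extend a path between two nodes to any greater length. The entry $v_j$ is the *eigenvector centrality* of agent $j$. Every agent listens to herself and to someone else, so summing the entries of $Av=rv$ gives $r=\sum_j|N(j)|v_j\ge2$.

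## 4 Understanding the Model

We first solve the recursion (1).

**Proposition 4.1.** *The initial condition is feasible if and only if $0<\int f_*g^{A^te_i}<\infty$ for all $i$ and $t$. In that case $f_i^{(t)}\propto f_*g^{A^te_i}$.*

*Proof.* The formula holds for $t=0$. If it holds for all agents in round $t$, then the right side of (1) is a positive multiple of

$$f_*\prod_{j\in N(i)}g^{A^te_j}=f_*g^{A^{t+1}e_i}.$$

Thus round $t+1$ is defined exactly when these functions have finite nonzero integrals, and then the formula holds in that round. ∎

From now on we fix an agent $i$ and assume feasibility, except where we prove it. We set aside one copy of her own signal and extract as large a power of $L=g^v$ as the remaining exponents allow.

**Lemma 4.2.** *There are numbers $s_t\to\infty$ and vectors $\varepsilon_t\to0$ with nonnegative entries such that, for all large $t$,*

$$f_i^{(t)}\propto f_i^{(0)}L_t^{s_t},\qquad\text{where }L_t=Lg^{\varepsilon_t}.\tag{2}$$

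*Proof.* Put

$$n_t=A^te_i-e_i,\qquad s_t=\min_j\frac{n_{t,j}}{v_j}.$$

By Theorem 3.1 and $r\geq 2$, we have $n_t/r^t\to w_iv$, and hence $s_t/r^t\to w_i>0$. Therefore $s_t\to\infty$, and $\varepsilon_t=n_t/s_t-v$ is defined for large $t$ and tends to $0$. Its entries are nonnegative by the choice of $s_t$. Finally, Proposition 4.1 gives

$$f_i^{(t)}\propto f_*g_i\,g^{n_t}=f_i^{(0)}\big(g^{v+\varepsilon_t}\big)^{s_t}.\qquad∎$$

## 5 Concentration of Beliefs

In this section $\Theta$ is any measure space. Write

$$L_{\mathrm{ess}}=\operatorname*{ess\,sup}_{\Theta}L,\qquad S_M=\{\theta\in\Theta:L(\theta)>M\}.$$

By (2), $L$ does not vanish almost everywhere, so $0<L_{\mathrm{ess}}\le\infty$.

### 5.1 Sets of Low Weighted Likelihood

The next theorem is the only estimate needed for convergence.

**Theorem 5.1.** *Let $E\subseteq\Theta$ be measurable. Suppose there are constants $M<L_{\mathrm{ess}}$ and $0<C<\infty$ such that, almost everywhere on $E$, we have $L\le M$ and $g_j\le C$ for all $j$. Then $\int_Ef_i^{(t)}\to0$.*

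*Proof.* Choose $a>0$ with $M<a<L_{\mathrm{ess}}$, and normalize (2) as

$$f_i^{(t)}=\frac{f_i^{(0)}(L_t/a)^{s_t}}{Z_t},\qquad Z_t=\int_\Theta f_i^{(0)}(L_t/a)^{s_t}.$$

At each point of $S_a$ all the $g_j$ are positive, so $f_i^{(0)}>0$ and $L_t\to L>a$. The integrand of $Z_t$ thus tends to infinity on a set of positive measure. By Fatou's lemma, $Z_t\to\infty$.

Since $\varepsilon_t\ge0$, we have $L_t\le MC^{\sum_j\varepsilon_{t,j}}$ almost everywhere on $E$. This bound tends to $M$, so it is at most $a$ for large $t$. For such $t$,

$$\int_Ef_i^{(t)}\le\frac1{Z_t}\int_Ef_i^{(0)}\le\frac1{Z_t}\to0.\qquad∎$$

### 5.2 Master Theorem

The Master Theorem of [1] is not used in the rest of this paper. It covers some borderline cases beyond Theorem 5.1, so we show that it too follows from (2). The identity in the proof condenses the interpolation in [1, Lemma 5.6].

**Theorem 5.2** ([1, Theorem 5.10]). *Let $E,B\subseteq\Theta$ be measurable, with $B$ of positive measure, and let $L(\theta')>0$. Suppose there are $\delta_j,\delta_j'>0$ such that, for every $j$,*

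$$\begin{aligned}
L\le L(\theta')\quad&\text{and}\quad Lg_j^{\delta_j}\le L(\theta')g_j(\theta')^{\delta_j}&&\text{a.e. on }E,\\
L\ge L(\theta')\quad&\text{and}\quad Lg_j^{\delta_j'}\ge L(\theta')g_j(\theta')^{\delta_j'}&&\text{a.e. on }B.
\end{aligned}$$

*If $L<L(\theta')$ almost everywhere on $E$, or $L>L(\theta')$ on a subset of $B$ of positive measure, then $\int_Ef_i^{(t)}\to0$.*

*Proof.* Divide each $g_j$ by $g_j(\theta')>0$. This multiplies $L$ and $L_t$ by constants, so (2) still holds, and all right sides in the hypotheses become $1$. Put $\lambda_j=\varepsilon_{t,j}/\delta_j\ge0$. For large $t$ we have $\sum_j\lambda_j\le1/2$, so

$$L_t=L^{1-\sum_j\lambda_j}\prod_j\big(Lg_j^{\delta_j}\big)^{\lambda_j}\le L^{1/2}\quad\text{a.e. on }E.$$

The same identity with $\delta_j'$ gives $L_t\ge L^{1/2}$ almost everywhere on $B$ for large $t$. Hence

$$\int_Ef_i^{(t)}\le\frac{\int_Ef_i^{(0)}L^{s_t/2}}{\int_Bf_i^{(0)}L^{s_t/2}}.$$

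The numerator is at most $1$. The denominator is at least $\int_Bf_i^{(0)}$, which is positive because $f_i^{(0)}>0$ wherever $L>0$. Under the first alternative, the numerator tends to $0$ by dominated convergence. Under the second, the denominator tends to infinity by Fatou's lemma. ∎

## 6 Convergence of Beliefs

It remains to choose the set $E$ in Theorem 5.1.

### 6.1 Finite and Infinite Discrete Cases

The following corollary contains Theorems 6.3 and 6.5 of [1].

**Corollary 6.1.** *Let $\Theta$ be discrete and the initial condition feasible.*

1. *Suppose that the set $K$ of maximizers of $L$ is nonempty, that $\sup_{\Theta\setminus K}L<\max L$, and that every $g_j$ is bounded on $\Theta\setminus K$. Then $\sum_{\theta\in K}f_i^{(t)}(\theta)\to1$. These hypotheses always hold when $\Theta$ is finite.*
2. *If $M<\sup L$ and every $g_j$ is bounded on $\Theta\setminus S_M$, then $\sum_{\theta\in S_M}f_i^{(t)}(\theta)\to1$.*

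*Proof.* Here $L_{\mathrm{ess}}=\sup L$. Apply Theorem 5.1 to $E=\Theta\setminus K$ and $E=\Theta\setminus S_M$, respectively. ∎

### 6.2 $\mathbb R^k$ Case

Let $\Theta\subseteq\mathbb R^k$ be measurable. Let $K$ be the set of $\theta\in\overline\Theta$ such that every open ball centered at $\theta$ meets every $S_M$ with $M<L_{\mathrm{ess}}$ in positive measure. This is the set of essential maximizers of $L$, denoted $\theta_{\operatorname{ess\,sup}}$ in [1].

**Theorem 6.2.** *Let the initial condition be feasible, and suppose that*

- *(a) $\operatorname*{ess\,sup}_{\theta\in\Theta,\,|\theta|>R}L(\theta)<L_{\mathrm{ess}}$ for some $R>0$;*
- *(b) for every $M<L_{\mathrm{ess}}$, each $g_j$ is essentially bounded on $\Theta\setminus S_M$.*

*Then $K$ is nonempty and compact, and for every open $U\supseteq K$,*

$$\int_{U\cap\Theta}f_i^{(t)}\to1.$$

*In particular, if $K$ is a single point, then $f_i^{(t)}$, extended by zero to $\mathbb R^k$, converges weakly to the point mass there.*

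*Proof.* Call a measurable set $V\subseteq\mathbb R^k$ *low* if $V\cap S_M$ is null for some $M<L_{\mathrm{ess}}$. Measurable subsets and finite unions of low sets are low, and $\mathbb R^k$ is not low. By definition, a point lies outside $K$ exactly when it has a low open neighborhood. (A point outside $\overline\Theta$ has a neighborhood missing $\Theta$.) So $K$ is closed. By (a), the open set $W=\{|\theta|>R\}$ is low, so $K$ is also bounded.

Let $U\supseteq K$ be open. The compact set $\mathbb R^k\setminus(U\cup W)$ is covered by low open sets, hence by finitely many. Adding $W$, we find that $\mathbb R^k\setminus U$ is low. This rules out $U=\varnothing$, so $K\ne\varnothing$.

It also gives an $M<L_{\mathrm{ess}}$ such that $L\le M$ almost everywhere on $E=\Theta\setminus U$. By (b), every $g_j$ is essentially bounded on $E$, so Theorem 5.1 yields $\int_Ef_i^{(t)}\to0$. For the last assertion, let $U$ range over the balls centered at the point of $K$. ∎

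Theorem 6.9 of [1] assumes (a), and assumes (b) for all $M$ in some interval $(M',L_{\mathrm{ess}})$. The latter is equivalent to (b), since $\Theta\setminus S_M$ grows with $M$. It further assumes that the $g_j$ are piecewise continuous and that, for $M$ in this interval, $L$ is not almost everywhere constant on $S_M$ and the $g_j$ are essentially bounded away from zero on $S_M$. Theorem 6.2 therefore contains it.

For bounded continuous normalized beliefs, feasibility is automatic. This gives [1, Corollary 6.10], and with it Theorem 1.1.

**Corollary 6.3.** *Let $\Theta=\mathbb R^k$, let every $g_j$ be bounded and continuous, and suppose that $\sup_{\theta\notin S}L(\theta)<\sup L$ for some bounded set $S$. Then the initial condition is feasible, $L$ attains its maximum, and $\int_Uf_i^{(t)}\to1$ for every open set $U$ containing all maximizers.*

*Proof.* The function $L$ is continuous and not identically zero, so all the $g_j$ are positive on a common nonempty open set. The self-loops give $A^te_i-e_i\ge0$. Hence

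$$f_*g^{A^te_i}=f_i^{(0)}g^{A^te_i-e_i}$$

is a probability density times a bounded function, and it is positive on that open set. Proposition 4.1 gives feasibility. By continuity, $L_{\mathrm{ess}}=\sup L$ and $K=\{L=\sup L\}$. Now apply Theorem 6.2. ∎

## 7 An Application

The weaker hypotheses allow an agent's normalized belief to vanish at the eventual consensus. Take

$$\Theta=(0,1),\qquad f_*(\theta)=e^{-1/\theta},\qquad f_j^{(0)}(\theta)\propto\theta^{\alpha_j}e^{-1/\theta},$$

where $\alpha_1>0$ but $\alpha=\sum_jv_j\alpha_j<0$. Agent 1's signal speaks against small states, while the centrality-weighted evidence favors them.

Every real power of $\theta$ is integrable against $f_*$, so the initial condition is feasible by Proposition 4.1. Since $L\propto\theta^\alpha$, we have $L_{\mathrm{ess}}=\infty$ and $K=\{0\}$. Condition (a) holds because $\Theta$ is bounded, and (b) holds because each $\Theta\setminus S_M$ stays away from $0$. By Theorem 6.2, every agent's belief, including agent 1's, converges to the point mass at $0$. Theorem 6.9 of [1] does not apply, because $g_1$ is not essentially bounded away from zero on any $S_M$.

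## References

[1] J. Anunrojwong and N. Sothanaphan. Naive Bayesian learning in social networks. *Proceedings of the 2018 ACM Conference on Economics and Computation*, 2018. Numbering follows the full version, arXiv:1805.05878.

[2] P. Bras. Convergence rates of Gibbs measures with degenerate minimum. arXiv:2101.11557, 2021.

[3] C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Annals of Probability* 8(6):1177–1182, 1980.

[4] C. D. Meyer. *Matrix Analysis and Applied Linear Algebra*. SIAM, 2000.

[5] T. Mildner. Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214, 2026.

[6] J. W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research* 22, 2021. arXiv:1907.09611.

[7] M. A. Rahimian and A. Jadbabaie. Bayesian heuristics for group decisions. arXiv:1611.01006, 2016.

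[8] L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4:10–26, 1965.
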